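\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KR}{\mathbb{KR}}
\newcommand{\un}{\underline}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A criterion of unique solvability\\
and a convergent iteration for formal solutions\\
of interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which square matrices $\mbf{A}$ over Kaucher interval arithmetic
have the property that $\mbf{A}x=\mbf{b}$ has a unique formal solution for every
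$\mbf{b}$. A finite family of determinants must have one strict sign (we then call
$\mbf{A}$ \emph{coherent}), and $n$ planar winding numbers, one for each column, must
equal one. For a coherent matrix and almost every $\mbf{b}$, the number of formal
solutions is the product of these winding numbers. We also construct a stationary
single-step iteration, with $O(n^2)$ operations per step, that converges to a formal
solution for all right-hand sides and all starting vectors if and only if $\mbf{A}$
is coherent. The convergence is then linear. Thus the sufficient spectral radius
condition in Shary's theorem on splitting methods is replaced, with a different
iteration, by necessary and sufficient conditions.
\end{abstract}

\section{Introduction}

This article deals with square interval systems of linear equations
\begin{equation}
\label{System}
\sum_{j=1}^n \mbf{a}_{ij}x_j=\mbf{b}_i,\quad i=1,\ldots,n,
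\qquad\text{or, briefly,}\qquad \mbf{A}x=\mbf{b},
\end{equation}
whose data belong to Kaucher complete interval arithmetic $\KR$ \cite{Kaucher}.
The entries may be proper or improper, and they may contain zero.

\begin{definition}
A vector $\mbf{x}\in\KR^n$ is a \emph{formal solution} of \eqref{System} if the product
$\mbf{A}\mbf{x}$, evaluated in $\KR$, equals $\mbf{b}$. We call $\mbf{A}$
\emph{formally regular} if \eqref{System} has exactly one formal solution for every
$\mbf{b}\in\KR^n$.
\end{definition}

Such solutions were studied by H.\,Ratschek and W.\,Sauer \cite{RatSau}, and they serve
to estimate the solution sets of interval systems \cite{Kupriyanova,Shary96}. Methods
of Jacobi type for computing them appear in \cite{Kupriyanova,Markov}. S.\,Shary
\cite{Shary19} developed more general stationary methods based on splitting the matrix.
His main theorem \cite[\S5.2]{Shary19} concerns two ways of splitting $\mbf{A}$ into
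a real matrix $G$ and a remainder $\mbf{H}=\mbf{A}-G$. It states that if
\begin{equation}
\label{SharyCond}
\rho\bigl(\,|(G^\sim)^{-1}|\;|\mbf{H}|^\sim\bigr)<1,
\qquad\text{where}\quad
Q^\sim=\begin{pmatrix}Q^+&Q^-\\ Q^-&Q^+\end{pmatrix},
\end{equation}
then $\mbf{A}$ is formally regular and the splitting iteration converges to the formal
solution. A condition of the same kind for triangular splittings is given
in \cite[\S5.3]{Shary19}. Condition \eqref{SharyCond} is far from necessary. It fails
for all three test systems on which convergence is reported in Examples 1--3
of \cite{Shary19}, although their matrices are formally regular
(see Section~\ref{ExamplesSect}).

Our purpose is to obtain conditions that are both necessary and sufficient.
Multiplication by $\mbf{A}$ is a piecewise linear mapping of $\R^{2n}$. We call $\mbf{A}$
\emph{coherent} if the determinants of its linear pieces are all positive or all negative.
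To each column of a coherent matrix we attach a positive integer $w_j$, the winding
number of an explicit plane polygon. We prove the following.
\begin{itemize}
\item
For a coherent matrix, system \eqref{System} has between $1$ and $w_1\cdots w_n$ formal
solutions, and exactly $w_1\cdots w_n$ for almost every $\mbf{b}$. A matrix is formally
regular if and only if it is coherent and all $w_j$ equal one (Theorem~\ref{CountTheo}).
\item
An explicit stationary iteration converges to a formal solution, for all right-hand sides
and starting vectors, if and only if $\mbf{A}$ is coherent. The rate is then linear
(Theorem~\ref{IterTheo}). In particular, the method works for every formally regular
matrix.
\item
If this iteration is used to safeguard the subdifferential Newton method, the combined
process terminates at a formal solution for every coherent matrix
(Theorem~\ref{NewtonTheo}).
\end{itemize}
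These statements refer to exact arithmetic. We do not assert that the splitting iterations
of \cite{Shary19} themselves converge on this larger class, or that the new iteration is
faster when \eqref{SharyCond} holds. The criterion involves exponentially many
determinants; the property it describes is co-NP-complete
(Proposition~\ref{ComplexityPropo}).

Some parts of the problem are already understood. If no entry of $\mbf{A}$ has endpoints
of strictly opposite signs, then \eqref{System} is an absolute value equation
$Ax-B|x|=b$. The determinant criterion for such equations is classical
(see \cite{STW} and \cite[Corollary~4]{Overview}), and J.\,Alcantara and C.\,Lee
\cite{AlcLee} proved global convergence of projection methods for the corresponding
complementarity problems with $P$-matrices. We claim no novelty for the criterion in this
case. A.\,Lakeyev's paper \cite{Lakeyev99} is also devoted to existence and uniqueness
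of formal solutions; we could not consult its text and make no detailed comparison
with it.

A general piecewise affine mapping is bijective exactly when its determinants have one
strict sign and its degree is $\pm1$ (see \cite{Radons}). D.\,Kuhn and R.\,L\"owen
\cite{KuhnLowen} showed that the degree condition can be dropped if at most four cells
meet at each face of codimension two, and the idea of examining these faces comes from
their work. With five cells it cannot be dropped, even in the plane \cite{PogSpa}.
Entries with endpoints of opposite signs create such faces, and we shall see that
the determinant criterion does fail for a proper interval $3\times3$-matrix. The main new
step is the factorization of the degree into $n$ winding numbers, all of which are
obtained from the inverse of a single matrix.

Interval objects are set in bold, and $\un{\mbf{x}}$, $\ov{\mbf{x}}$ are the left and
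right endpoints of $\mbf{x}$. We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and
$|\mbf{x}|=\max\{|\un{\mbf{x}}|,|\ov{\mbf{x}}|\}$, entrywise for matrices. The symbol
$\|\cdot\|$ stands for the Euclidean norm and the matrix norm induced by it.

\section{Multiplication in Kaucher arithmetic}

An element of $\KR$ is a pair of real numbers $[\un{\mbf{x}},\ov{\mbf{x}}]$, called
proper if $\un{\mbf{x}}\le\ov{\mbf{x}}$. We identify it with the point
$(u,v)=(-\un{\mbf{x}},\ov{\mbf{x}})$ of the plane, and an interval vector $\mbf{x}$ with
the vector $x=(x_1,\ldots,x_n)\in\R^{2n}$ made of $n$ such pairs. Up to the order
of coordinates, this is the standard immersion of \cite{Shary19}. Interval addition
becomes vector addition. If $\mbf{a}$ corresponds to $(\alpha,\beta)$, then by Lakeyev's
formulas \cite[\S2]{Shary19} the product $\mbf{a}\cdot\mbf{x}$ corresponds to
\begin{equation}
\label{Product}
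\begin{pmatrix}
\max\{\beta^+u^+,\alpha^+v^+\}-\max\{\alpha^-u^-,\beta^-v^-\}\\[1mm]
\max\{\alpha^+u^+,\beta^+v^+\}-\max\{\beta^-u^-,\alpha^-v^-\}
\end{pmatrix}.
\end{equation}
We say that $\mbf{a}$ \emph{straddles zero} if $\un{\mbf{a}}\,\ov{\mbf{a}}<0$, that is,
$\alpha\beta>0$. If it does not, then \eqref{Product} is linear in $(u,v)$ on each
quadrant. If it does, there are additional breaks along the rays through
$(\alpha,\beta)$ and $(\beta,\alpha)$.

For the $j$-th column of $\mbf{A}$, take the four coordinate half-axes together with
the additional rays of all its entries that straddle zero. Choose a nonzero vector
on each distinct ray, and number these \emph{knots} $p_{j,1},\ldots,p_{j,m_j}$
counterclockwise, with the second subscript read modulo $m_j$. If $s_j$ entries
of the column straddle zero, then
\begin{equation}
\label{KnotCount}
4\le m_j\le 4+2s_j.
\end{equation}
Let $C_{j,l}$ be the closed \emph{sector} spanned by $p_{j,l}$ and $p_{j,l+1}$.
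System \eqref{System} now reads
\begin{equation}
\label{Induced}
F(x)=b,\qquad F(x)=F_1(x_1)+\cdots+F_n(x_n),
\end{equation}
where the mappings $F_j:\R^2\to\R^{2n}$ are continuous and
\[
F_j(z)=B_{j,l}\,z\quad\text{for } z\in C_{j,l},\qquad B_{j,l}\in\R^{2n\times2}.
\]
Any mapping $F$ of this form will be called a \emph{sector mapping}, whether or not
the matrices $B_{j,l}$ come from an interval matrix. We need this generality for
an induction.

For $\sigma=(\sigma_1,\ldots,\sigma_n)$, the mapping $F$ acts on the \emph{cell}
$C_\sigma=C_{1,\sigma_1}\times\cdots\times C_{n,\sigma_n}$ as multiplication by
the \emph{cell matrix}
\[
J_\sigma=(B_{1,\sigma_1},\ldots,B_{n,\sigma_n})\in\R^{2n\times2n}.
\]
Two cells are \emph{adjacent} if their labels differ by $\pm1$ in one position and agree
elsewhere. Any two cells are joined by a chain of adjacent ones. Since
$B_{j,l+1}-B_{j,l}$ annihilates $p_{j,l+1}$, it has rank at most one.

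The number $L=\max_\sigma\|J_\sigma\|$ is a Lipschitz constant for $F$.
By \eqref{Product}, each row of the $2\times2$-block of $J_\sigma$ that belongs
to $\mbf{a}_{ij}$ has at most one nonzero element, of modulus at most $|\mbf{a}_{ij}|$.
Passing to the Frobenius norm, we get
\begin{equation}
\label{LipBound}
L^2\le 2\sum_{i,j}|\mbf{a}_{ij}|^2.
\end{equation}

\section{Theory}

\subsection{Coherent matrices}

\begin{definition}
A sector mapping is \emph{coherent} if the numbers $\det J_\sigma$ are all positive or
all negative. In this case we put $\mu=\max_\sigma\|J_\sigma^{-1}\|$. An interval matrix
is \emph{coherent} if its mapping \eqref{Induced} is.
\end{definition}

This is the usual coherent orientation of piecewise affine analysis \cite{Scholtes}.
For a real matrix it reduces to absolute regularity in the sense of \cite{Shary19}.

If a continuous mapping $g$ of the closed unit ball of $\R^N$ to $\R^N$ has no zeros
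on the unit sphere, we write $\deg g$ for its Brouwer degree at the origin. Recall
\cite{Deimling} that the degree is unchanged by homotopies without zeros on the sphere,
that it is multiplicative for Cartesian products of mappings, and that for $N=2$ it is
the winding number of the image of the unit circle. We also use the following standard
fact (see \cite[\S3]{Radons}).
\begin{itemize}
\item[(D)]
Let $g:\R^N\to\R^N$ be continuous and linear on each of finitely many full-dimensional
polyhedral cones covering $\R^N$, with determinants of one strict sign. Then $g$ is onto,
and every point outside the images of the boundaries of these cones has exactly
$|\deg g|$ preimages.
\end{itemize}
The exceptional points lie in finitely many hyperplanes.

The next statement is a form of the known equivalence between coherent orientation and
openness \cite{Scholtes}. We prove it in the version needed below.

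\begin{proposition}
\label{OpenPropo}
Let $F$ be a sector mapping.
\begin{itemize}
\item[\rm(a)]
If $F$ is coherent, then for any $x,b\in\R^{2n}$ there is $y$ such that
\[
F(y)=b,\qquad \|y-x\|\le\mu\,\|b-F(x)\|.
\]
Moreover, no point has more than $|\deg F|$ preimages.
\item[\rm(b)]
If $F$ is not coherent, then it is not injective, and there are $x$ and $r\ne0$ such that
$r^\top(F(y)-F(x))\le0$ for all $y$ near $x$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $\nu>\mu$, and let $y$ minimize the continuous coercive function
$\|b-F(y)\|+\|y-x\|/\nu$. Suppose that $r=b-F(y)\ne0$. The directional derivative
$d\mapsto F'(y;d)$ satisfies the assumptions of (D), its pieces being the matrices
of the cells that contain $y$. Hence $F'(y;d)=r$ for some $d$, and $\|d\|\le\mu\|r\|$.
For small $t>0$ we have $F(y+td)=F(y)+tr$, so the minimized function decreases by at least
$t\|r\|(1-\mu/\nu)>0$, a contradiction. Thus $F(y)=b$, and comparison with the value
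at $x$ gives $\|y-x\|\le\nu\|b-F(x)\|$. Each cell contains at most one preimage of $b$,
so we may let $\nu$ decrease to $\mu$.

If $b$ has $k$ preimages, the estimate just proved, applied at each of them, shows that
all points close to $b$ have at least $k$ preimages. By (D), $k\le|\deg F|$.

(b) If some $J_\sigma$ is singular, then $F$ is not injective on $C_\sigma$, and we take
$x$ inside $C_\sigma$ and $r$ orthogonal to the range of $J_\sigma$. Otherwise there are
adjacent cells $C_\sigma$, $C_{\sigma'}$ with determinants of opposite signs. Let $x$ be
a relatively interior point of their common facet, and let $e$ be a normal to this facet
pointing into $C_{\sigma'}$. Then $e^\top x=0$ and
$J_\sigma^{-1}J_{\sigma'}=I+pe^\top$ for some vector $p$, with
$\gamma=1+e^\top p=\det J_{\sigma'}/\det J_\sigma<0$. Near $x$, the function
$e^\top J_\sigma^{-1}F(y)$ equals $e^\top y$ when $e^\top y\le0$, and $\gamma e^\top y$
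when $e^\top y\ge0$. Therefore $r=(J_\sigma^{-1})^\top e$ has the required property.
If $y$ is close to $x$ and $e^\top y>0$, then $y'=J_\sigma^{-1}F(y)$ is close to $x$ and
$e^\top y'<0$. Hence $y'\in C_\sigma$, $y'\ne y$ and $F(y')=F(y)$.
\end{proof}

\subsection{Column indices}

Let $F$ be a coherent sector mapping. Denote by $\Gamma_j$ the closed polygonal line
in $\R^{2n\times2}$ with successive vertices $B_{j,1},\ldots,B_{j,m_j}$, and put
\[
\Gamma=\{\,(B_1,\ldots,B_n)\mid B_j\in\Gamma_j,\ j=1,\ldots,n\,\}.
\]
This set of square matrices is path connected and contains all cell matrices. When one
block $B_j$ moves along an edge of $\Gamma_j$, the matrix changes by multiples of a fixed
matrix of rank at most one, and its determinant changes affinely. Consequently, for every
$J\in\Gamma$, the number $\det J$ is a convex combination of the numbers $\det J_\sigma$
and has their common sign.

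For $J\in\Gamma$, we define a mapping of the plane by
\[
S_j^J(z)=\text{the $j$-th pair of components of } J^{-1}F_j(z).
\]

\begin{proposition}
\label{IndexPropo}
Let $F$ be coherent. Then $S_j^J$ is linear with positive determinant on each sector
$C_{j,l}$. Its degree does not depend on $J\in\Gamma$ and satisfies
$1\le\deg S_j^J<m_j/2$.
\end{proposition}

\begin{proof}
Let $J'\in\Gamma$ be obtained from $J$ by replacing its $j$-th block column with
$B_{j,l}$. The matrix $J^{-1}J'$ differs from $I$ only in the $j$-th block column, and its
$j$-th diagonal block is the matrix of $S_j^J$ on $C_{j,l}$. The determinant of this block
is therefore $\det J'/\det J>0$. In particular, $S_j^J(z)\ne0$ for $z\ne0$. A path
in $\Gamma$ thus gives a homotopy without zeros on the unit circle, and the degree is
independent of $J$. Finally,
\begin{equation}
\label{AngleSum}
\deg S_j^J=\frac1{2\pi}\sum_{l=1}^{m_j}
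\angle\bigl(S_j^J(p_{j,l}),\,S_j^J(p_{j,l+1})\bigr),
\end{equation}
where each oriented angle lies strictly between $0$ and $\pi$.
\end{proof}

\begin{definition}
The integer $w_j=\deg S_j^J$ is called the \emph{index of the $j$-th column} of the
coherent mapping $F$, or of the coherent matrix $\mbf{A}$.
\end{definition}

To find all the indices, it is enough to invert one cell matrix and count the turns
of $n$ polygons by \eqref{AngleSum}. By \eqref{KnotCount},
\begin{equation}
\label{IndexBound}
1\le w_j\le s_j+1.
\end{equation}
In particular, a column in which no entry straddles zero has index one.

\subsection{The number of formal solutions}

The index $w_j$ is defined with all the other columns replaced by linear mappings.
Nevertheless, the indices determine the degree of the full mapping, however strongly
the equations are coupled.

\begin{theorem}
\label{CountTheo}
Let $\mbf{A}\in\KR^{n\times n}$.
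\begin{itemize}
\item[\rm(a)]
If $\mbf{A}$ is coherent, with column indices $w_1,\ldots,w_n$, then for every $\mbf{b}$
system \eqref{System} has at least one and at most $w_1w_2\cdots w_n$ formal solutions.
It has exactly $w_1w_2\cdots w_n$ of them for all $\mbf{b}$ outside a finite union
of hyperplanes in $\R^{2n}$.
\item[\rm(b)]
The matrix $\mbf{A}$ is formally regular if and only if it is coherent and
$w_1=\cdots=w_n=1$.
\end{itemize}
\end{theorem}

\begin{proof}
We shall show that every coherent sector mapping satisfies
\begin{equation}
\label{DegreeFormula}
|\deg F|=w_1w_2\cdots w_n.
\end{equation}
Then (a) follows from (D) and Proposition~\ref{OpenPropo}(a), while (b) follows from (a)
and Proposition~\ref{OpenPropo}(b).

Multiplying $F$ on the left by a nonsingular matrix changes neither $|\deg F|$ nor
the indices. So we assume that $J_{(1,\ldots,1)}=I$, which makes all the determinants
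positive. We use induction on $n$. For $n=1$ we have $F=S_1^I$, and
\eqref{DegreeFormula} is the definition of $w_1$.

Let $n\ge2$. We write $x=(y,z)$, where $y=(x_1,\ldots,x_{n-1})$ and $z=x_n$, and split
$F=(g,h)$ in the same way. We regard $z$ and $h$ as complex numbers and put $w=w_n$.
The plan is to deform $F$ into the mapping $(g(y,0),z^w)$.

\medskip
\emph{Step 1: the first $n-1$ columns.}
Let $\Gamma_0$ consist of the matrices in $\Gamma$ whose last block column is $B_{n,1}$.
They have the form
\begin{equation}
\label{BlockForm}
J=\begin{pmatrix}K&0\\ M&I_2\end{pmatrix},\qquad \det K=\det J>0.
\end{equation}
Hence $g_0(y)=g(y,0)$ is a coherent sector mapping of $\R^{2n-2}$. Its indices, computed
from the identity cell matrix, are $w_1,\ldots,w_{n-1}$. Thus $g_0(y)\ne0$ for $y\ne0$,
and by the induction hypothesis
\[
\deg g_0=w_1\cdots w_{n-1}.
\]

\emph{Step 2: a logarithm for each $J\in\Gamma_0$.}
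Fix a nonzero $z_0\in C_{n,1}$ and a complex number $c$ with $e^c=z_0^{1-w}$. For any
$J\in\Gamma_0$ we have $F_n(z_0)=J(0,z_0)$, and so $S_n^J(z_0)=z_0$.
By Proposition~\ref{IndexPropo}, the function $S_n^J(z)/z^w$ does not vanish
on $\mathbb{C}\setminus\{0\}$ and has winding number zero along the unit circle. Therefore
there is a unique continuous function $\ell(J,\cdot)$ on $\mathbb{C}\setminus\{0\}$ with
\[
e^{\ell(J,z)}=S_n^J(z)/z^w,\qquad \ell(J,z_0)=c.
\]
For fixed $z$, the number $\ell(J,z)-c$ is the increment of the logarithm along a fixed
path from $z_0$ to $z$. Hence it depends continuously on $J\in\Gamma_0$.

\medskip
\emph{Step 3: a logarithm on the zero set of $g$.}
Consider the compact set
\[
Z=\{\,x=(y,z)\mid \|x\|=1,\ g(x)=0\,\}.
\]
By Step~1, $z\ne0$ on $Z$. Let $x\in Z$, and let $J\in\Gamma_0$ satisfy
\begin{equation}
\label{Agree}
J(y,0)=F(y,0).
\end{equation}
Then $J^{-1}F(x)=(y,0)+J^{-1}F_n(z)$. On the other hand, $F(x)=(0,h(x))$, and
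\eqref{BlockForm} gives $J^{-1}F(x)=(0,h(x))$. Comparing the last pairs of components,
we obtain $h(x)=S_n^J(z)$, that is,
\begin{equation}
\label{LogIdentity}
e^{\ell(J,z)}=h(x)/z^w.
\end{equation}

Call a label $\sigma$ admissible for $x$ if $\sigma_n=1$ and $x_j\in C_{j,\sigma_j}$ for
all $j<n$. Then $J_\sigma$ lies in $\Gamma_0$ and satisfies \eqref{Agree}. We put
$\lambda(x)=\ell(J_\sigma,z)$ and check that this value does not depend on the admissible
label. A point $x_j$ lies in one sector, in two consecutive sectors, or in all of them.
So any two admissible labels are joined by a chain of adjacent admissible labels.
The segment between the matrices of two adjacent admissible labels lies in $\Gamma_0$,
and all its points satisfy \eqref{Agree}. Along this segment, $\ell(J,z)$ is continuous
and, by \eqref{LogIdentity}, has a constant exponential. It is therefore constant.

The function $\lambda$ is continuous on each of the finitely many closed subsets of $Z$
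on which a given label is admissible. Hence it is continuous on $Z$. By the Tietze theorem,
we extend it to a continuous complex function on the closed unit ball. We have obtained
\begin{equation}
\label{OnZ}
h(x)=e^{\lambda(x)}z^w\ne0\qquad\text{for all } x\in Z.
\end{equation}

\emph{Step 4: the deformation.}
For $0\le t\le1$, apply in succession the homotopies
\begin{gather*}
\bigl(g(x),\ (1-t)h(x)+t\,e^{\lambda(x)}z^w\bigr),\\
\bigl(g(x),\ e^{(1-t)\lambda(x)}z^w\bigr),\\
\bigl(g(y,(1-t)z),\ z^w\bigr).
\end{gather*}
A zero of either of the first two on the unit sphere would belong to $Z$, where their
second components do not vanish, by \eqref{OnZ}. At a zero of the third one, $z=0$ and
$g_0(y)=0$, so that $x=0$. Thus $F$ has the same degree as the Cartesian product
$(g_0(y),z^w)$. This degree is $w\deg g_0=w_1\cdots w_n$, as required.
\end{proof}

Unless P${}={}$NP, no condition that can be checked in polynomial time is equivalent
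to formal regularity. The hardness argument below adapts the usual one for absolute value
equations \cite{Overview}.

\begin{proposition}
\label{ComplexityPropo}
Deciding whether an interval matrix with rational endpoints is formally regular is
co-NP-complete.
\end{proposition}

\begin{proof}
By Theorem~\ref{CountTheo}, a negative answer is certified either by two cell matrices
with $\det J_\sigma\det J_{\sigma'}\le0$, or by a nonsingular cell matrix and a column
whose polygon makes more than one turn around the origin. The number of turns is found
in polynomial time by counting crossings of a ray.

Deciding whether all principal minors of a rational matrix $M$ are positive is
co-NP-complete \cite{Coxson}. Put $P=(M-I)^+$, $R=(M-I)^-$ and
\[
\mbf{A}=\begin{pmatrix}[I,\,I+P]&I\\ [0,\,R]&I\end{pmatrix}.
\]
All entries are nonnegative. By \eqref{Product}, the equations for the left and the right
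endpoints separate, and each $\det J_\sigma$ is a product of two independently chosen
numbers
\[
\det\begin{pmatrix}I+PD&I\\ RD&I\end{pmatrix}=\det\bigl(I+(M-I)D\bigr),
\]
where $D$ is a diagonal matrix of zeros and ones. These numbers are the principal minors
of $M$, together with $1$ for $D=0$. By \eqref{IndexBound} and Theorem~\ref{CountTheo},
$\mbf{A}$ is formally regular exactly when they are all positive.
\end{proof}

\section{A stationary single-step iterative method}

\subsection{Construction of the method}

The point splittings of \cite{Shary19} lead to iterations
\begin{equation}
\label{SplitIter}
x^{(k+1)}\gets x^{(k)}+V\bigl(b-F(x^{(k)})\bigr)
\end{equation}
with a constant matrix $V$, and their convergence is proved by contraction.
Example~\ref{NoContraction} below shows that such an argument cannot reach all formally
regular matrices. We split $\mbf{A}$ into columns instead, and let every unknown respond
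to the residual through its own column.

Fix $\tau>0$ with $\tau L^2\le1$. By \eqref{LipBound}, for $\mbf{A}\ne0$ one may always
take $\tau=\bigl(2\sum_{i,j}|\mbf{a}_{ij}|^2\bigr)^{-1}$. Given $x^{(k)}$, we put
$r^{(k)}=b-F(x^{(k)})$ and choose
\begin{equation}
\label{Iteration}
x_j^{(k+1)}\in\argmin_{z\in\R^2}
\Bigl\{\,\|z-x_j^{(k)}\|^2-2\tau\,(r^{(k)})^\top F_j(z)\Bigr\},
\qquad j=1,\ldots,n.
\end{equation}
Ties may be broken in any way. For a linear mapping $F(x)=Jx$, this is the Landweber
iteration $x^{(k+1)}=x^{(k)}+\tau J^\top r^{(k)}$ \cite{Landweber}. Like the projection
methods of \cite{AlcLee}, it solves small nonconvex subproblems exactly. On the sector
$C_{j,l}$, the minimum in \eqref{Iteration} is attained at the projection
of $x_j^{(k)}+\tau B_{j,l}^\top r^{(k)}$ onto that sector. This gives the algorithm
in Table~\ref{Algo}.

\begin{table}[htb]
\centering
\caption{Algorithm \texttt{ColSplit}.}
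\label{Algo}
\medskip
\fbox{\begin{minipage}{0.88\textwidth}
\textsf{Input.} System \eqref{System} with a coherent matrix, a step size $\tau$,
a starting vector $x$, a tolerance $\epsilon>0$.

\smallskip
\textsf{Output.} A vector $x$ within distance $\mu\epsilon$ of a formal solution.

\smallskip
\textsf{Algorithm.}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\kill
\> $r\gets b-F(x)$;\\
\> \texttt{DO WHILE} ( $\|r\|\ge\epsilon$ )\\
\>\> \texttt{DO FOR} $j=1$ \texttt{TO} $n$\\
\>\>\> \texttt{DO FOR} $l=1$ \texttt{TO} $m_j$\\
\>\>\>\> $d_l\gets B_{j,l}^\top r$;\\
\>\>\>\> $z_l\gets$ projection of $x_j+\tau d_l$ onto $C_{j,l}$;\\
\>\>\> \texttt{END DO}\\
\>\>\> $x_j\gets$ a point $z_l$ with the least $\|z_l-x_j\|^2-2\tau d_l^\top z_l$;\\
\>\> \texttt{END DO}\\
\>\> $r\gets b-F(x)$;\\
\> \texttt{END DO}
\end{tabbing}
\end{minipage}}
\end{table}

Once the knots have been sorted, a step costs $O(n^2)$ operations. Indeed, at a knot off
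the coordinate axes, $B_{j,l}$ changes only in the blocks of the entries that produce this
knot, and each entry produces at most two knots. So all the vectors $d_l$ of one column
are found in $O(n)$ operations by updating. No linear systems have to be solved.

\subsection{Convergence}

\begin{theorem}
\label{IterTheo}
Let $\mbf{A}\in\KR^{n\times n}$, $\tau>0$ and $\tau L^2\le1$. The following conditions
are equivalent:
\begin{itemize}
\item[\rm(a)] $\mbf{A}$ is coherent;
\item[\rm(b)] for every $\mbf{b}$ and every starting vector, iteration \eqref{Iteration}
converges to a formal solution of \eqref{System}.
\end{itemize}
If they hold, then, with $q=\sqrt{1-\tau/\mu^2}<1$ and $x^\ast=\lim x^{(k)}$,
\begin{equation}
\label{Rate}
\|r^{(k+1)}\|\le q\,\|r^{(k)}\|,\qquad
\|x^{(k)}-x^\ast\|\le\frac{2\tau L}{1-q}\,q^k\,\|r^{(0)}\|,\qquad k=0,1,\ldots
\end{equation}
\end{theorem}

\begin{proof}
Write $x=x^{(k)}$, $r=r^{(k)}$ and $x'=x^{(k+1)}$. Since $F$ is the sum
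\eqref{Induced}, the $n$ separate minimizations in \eqref{Iteration} make $x'$ a global
minimizer of
\[
\varphi(y)=\tau^{-1}\|y-x\|^2-2\,r^\top\bigl(F(y)-F(x)\bigr),\qquad y\in\R^{2n}.
\]

Assume (a). Then $L\mu\ge1$, so $q$ is well defined. From
$\|F(x')-F(x)\|^2\le\tau^{-1}\|x'-x\|^2$ we get
\[
\|r^{(k+1)}\|^2=\bigl\|r-\bigl(F(x')-F(x)\bigr)\bigr\|^2\le\|r\|^2+\varphi(x').
\]
Put $t=\tau/\mu^2$. By Proposition~\ref{OpenPropo}(a), there is $y$ with
$F(y)=F(x)+tr$ and $\|y-x\|\le\mu t\|r\|$. Hence
\[
\varphi(x')\le\varphi(y)\le\Bigl(\frac{\mu^2t^2}{\tau}-2t\Bigr)\|r\|^2
=-\frac{\tau}{\mu^2}\,\|r\|^2,
\]
which proves the first estimate in \eqref{Rate}. Next, $\varphi(x')\le0$ gives
$\|x'-x\|^2\le2\tau L\|r\|\,\|x'-x\|$, and so
\[
\|x^{(k+1)}-x^{(k)}\|\le2\tau L\,q^k\,\|r^{(0)}\|.
\]
Summing the geometric series proves convergence and the second estimate. The residuals
tend to zero, so $F(x^\ast)=b$.

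Now let $\mbf{A}$ fail to be coherent. By Proposition~\ref{OpenPropo}(b), there are $x$,
$\hat r\ne0$ and $\eta>0$ such that $\hat r^\top(F(y)-F(x))\le0$ for
$\|y-x\|\le\eta$. Choose $\varepsilon>0$ with $2\tau\varepsilon L\|\hat r\|\le\eta$, and
put $b=F(x)+\varepsilon\hat r$, $x^{(0)}=x$. Then $\varphi(x)=0$, and $\varphi(y)>0$ for
$0<\|y-x\|\le\eta$. For $\|y-x\|>\eta$ we also have
\[
\varphi(y)\ge\tau^{-1}\|y-x\|\,\bigl(\|y-x\|-2\tau\varepsilon L\|\hat r\|\bigr)>0.
\]
Thus $x$ is the only minimizer of $\varphi$. The iteration stays at $x$, which is not
a solution, and (b) fails.
\end{proof}

Together with Theorem~\ref{CountTheo} and Proposition~\ref{OpenPropo}(a), this yields
the announced improvement of the main theorem of \cite{Shary19}.

\begin{corollary}
Let $\mbf{A}$ be coherent with all column indices equal to one, and let
$0<\tau\le L^{-2}$. Then for every $\mbf{b}$ a formal solution $x^\ast$
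of \eqref{System} exists and is unique, and from any starting vector
iteration \eqref{Iteration} satisfies
\[
\|x^{(k)}-x^\ast\|\le\mu\,\|r^{(k)}\|\le\mu\,q^k\,\|r^{(0)}\|.
\]
For every other matrix, some right-hand side has more than one formal solution.
\end{corollary}

Every sufficient condition for formal regularity, in particular \eqref{SharyCond} and
the condition of \cite[\S5.3]{Shary19}, therefore implies the hypothesis of the Corollary.

For $\tau=L^{-2}$, the factor $q$ equals $\sqrt{1-(L\mu)^{-2}}$, and it is close to one
for ill-conditioned systems. The proof of Theorem~\ref{IterTheo} applies to any sector
mapping. So one may first replace \eqref{Induced} by $VF(x)=Vb$, with a nonsingular
matrix $V$ chosen to reduce $L\mu$.

\section{The subdifferential Newton method}

At a point $x\in C_\sigma$, the undamped Newton step with the matrix $J_\sigma$ gives
\[
x+J_\sigma^{-1}\bigl(b-F(x)\bigr)=J_\sigma^{-1}b.
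\]
The convergence theorem for the subdifferential Newton method in \cite[\S4]{Shary19}
uses a special starting vector and requires a sufficiently narrow matrix, each row of which
is entirely proper or entirely improper. The familiar device of safeguarding Newton steps
by a descent method allows us to require coherence only. Finite termination as such is
also provided by the path-following methods of piecewise linear network theory
\cite{FujKuh}, which pass through the cells one at a time. Here we have, in addition,
a fixed reduction of the residual at every step.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textsf{Safeguarded Newton step.} Choose any cell $C_\sigma$ containing $x^{(k)}$.
Compute $J_\sigma^{-1}b$ and the point given by \eqref{Iteration}. Take as $x^{(k+1)}$
one of these two points that has the least norm of the residual.
\end{minipage}}
\end{center}

\begin{theorem}
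\label{NewtonTheo}
Let $\mbf{A}$ be coherent and $0<\tau\le L^{-2}$. For any $\mbf{b}$ and any starting
vector, the safeguarded Newton method reaches a formal solution in finitely many steps.
More precisely, let $\delta>0$ be the least distance from a formal solution to a cell that
does not contain it ($\delta=\infty$ if there is no such pair). Then $x^{(k+1)}$ is
a formal solution as soon as $\mu q^k\|r^{(0)}\|<\delta$.
\end{theorem}

\begin{proof}
There are finitely many solutions and finitely many closed cells, so $\delta>0$.
The first estimate in \eqref{Rate} remains valid for the safeguarded step.
By Proposition~\ref{OpenPropo}(a), some solution $y$ satisfies
$\|y-x^{(k)}\|\le\mu q^k\|r^{(0)}\|<\delta$. The chosen cell $C_\sigma$ then contains $y$.
Hence $J_\sigma^{-1}b=y$, and this candidate has zero residual.
\end{proof}

\section{Examples}
\label{ExamplesSect}

In the first two examples, the second and third columns of $\mbf{A}$ are real. They give
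constant blocks $B_2$, $B_3$ with four linearly independent columns. Let $W$ be
a $2\times6$-matrix of rank two with $WB_2=WB_3=0$. Then $\det(B,B_2,B_3)$ is a fixed
nonzero multiple of $\det(WB)$. So $\mbf{A}$ is coherent exactly when the determinants
of consecutive vectors $WF_1(p_{1,l})$ have one strict sign. In that case $S_1^J$ differs
from $WF_1$ by a nonsingular linear factor, and $w_1$ is the number of turns these vectors
make.

\begin{example}
Coherence does not imply uniqueness, even for a proper matrix with just one entry that
straddles zero. Let
\[
\mbf{A}=\begin{pmatrix}1&0&1\\ [0,6]&1&2\\ [-4,4]&1&-1\end{pmatrix},
\qquad
W\mbf{y}=2\begin{pmatrix}
3\midp\mbf{y}_1-\midp\mbf{y}_2+\midp\mbf{y}_3\\
\rad\mbf{y}_1-\rad\mbf{y}_2+\rad\mbf{y}_3
\end{pmatrix},
\]
where $\midp\mbf{y}=(\ov{\mbf{y}}+\un{\mbf{y}})/2$ and
$\rad\mbf{y}=(\ov{\mbf{y}}-\un{\mbf{y}})/2$. The knots of the first column, written
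as intervals, and their images under $WF_1$ are
\[
\begin{array}{c|ccccc}
\text{knot}&[-1,0]&[-1,1]&[0,1]&[1,0]&[0,-1]\\ \hline
\text{image}&(3,3)&(0,-2)&(-3,3)&(3,-1)&(-3,-1)
\end{array}
\]
All five consecutive determinants equal $-6$, so $\mbf{A}$ is coherent. The polygon is
a five-pointed star that goes around the origin twice. Hence $w_1=2$, $w_2=w_3=1$, and
almost every right-hand side has exactly two formal solutions. For
$\mbf{b}=([-1,1],0,0)^\top$ they are
\[
\bigl(1,\ [4,-6],\ [-2,0]\bigr)^\top
\qquad\text{and}\qquad
\bigl(-1,\ [6,-4],\ [0,2]\bigr)^\top.
\]
Theorems~\ref{IterTheo} and~\ref{NewtonTheo} still apply to this matrix.
\end{example}

\begin{example}
\label{NoContraction}
Consider
\[
\mbf{A}=\begin{pmatrix}[-3,1]&1&0\\ [-3,0]&1&1\\ 1&0&1\end{pmatrix},
\qquad W=(I_2,\,-I_2,\,I_2).
\]
By \eqref{Product},
\[
WF_1(u,v)=\bigl(u+(u^+-3v^+)^+,\ v+(v^+-3u^+)^+\bigr).
\]
The knots are $(1,0)$, $(3,1)$, $(1,3)$, $(0,1)$, $(-1,0)$, $(0,-1)$, and each is mapped
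to a positive multiple of itself. So $\mbf{A}$ is coherent, all its indices equal one, and
it is formally regular. On the first and third sectors, $WF_1$ has the matrices
\[
\begin{pmatrix}2&-3\\0&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0\\-3&2\end{pmatrix},
\]
whose mean is singular. The mean of the corresponding cell matrices $J$, $J'$ is then
singular too. For any $V$, the mean of $I-VJ$ and $I-VJ'$ has the eigenvalue~$1$.
Thus the transition mapping of \eqref{SplitIter} is not a contraction for any $V$ in any
norm. The estimate proved in \cite[\S5.2]{Shary19} makes this mapping a contraction
in a weighted maximum norm whenever \eqref{SharyCond} holds. So no choice of the splitting
brings this matrix under that theorem.
\end{example}

\begin{example}
We return to the first three test systems of \cite[\S6]{Shary19}. The two splittings
proposed there take $g_{ij}$ to be the endpoint of $\mbf{a}_{ij}$ of least or of greatest
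modulus, and $g_{ij}=0$ if $\mbf{a}_{ij}$ contains zero.

The Barth--Nuding matrix has diagonal entries $[2,4]$ and off-diagonal entries $[-2,1]$,
$[-1,2]$. The spectral radius in \eqref{SharyCond} is $2$ for $G=2I$ and $1$ for $G=4I$.
In a cell matrix, the off-diagonal elements are at most $2$, there is at most one of them
in each row, and they occur only in columns with diagonal element $4$. After each column is
divided by its diagonal element, the matrix is strictly diagonally dominant. Hence all
the determinants are positive. For the cell matrix $J=2I$, each $S_j^J$ acts
as $t\mapsto2t^+-t^-$ on both coordinates, so $w_1=w_2=1$.

The second matrix is $[0.9,1.1]\,T$, where $T$ is the tridiagonal $40\times40$-matrix with
rows $(-1,2,-1)$. Here $G=0.9\,T$ or $G=1.1\,T$, and $|\mbf{H}|=0.2\,|T|$. Both $T^{-1}$
and $|T|^{-1}$ have twentieth diagonal element $420/41$. So the nonnegative matrix
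in \eqref{SharyCond} has a diagonal element, and hence spectral radius, at least
$\frac{0.4}{1.1}\cdot\frac{420}{41}>3$. Up to the order of coordinates, the cell matrices
are $T^\sim D$ with positive diagonal $D$, and $\det T^\sim=\det T\,\det|T|\ne0$.

The third matrix, also of order $40$, has $40$ on the diagonal and $[0,2]$ elsewhere.
Here $G=40I$, and the spectral radius in \eqref{SharyCond} is $78/40$. The equations for
the left and right endpoints separate, and each $\det J_\sigma$ is a product of two
positive numbers of the form $40^{40-k}\,38^{k-1}(38+2k)$, $0\le k\le40$.

The last two matrices are thus coherent and have no entries that straddle zero.
Consequently, all three matrices violate \eqref{SharyCond} for both splittings, yet they
are formally regular by Theorem~\ref{CountTheo}. For each of them, iteration
\eqref{Iteration} converges to the unique formal solution for every right-hand side.
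\end{example}

\end{document}
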